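# Sharp Noise Thresholds for the Existence of Ergodic-Risk Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talebi and Li proved that the ergodic-risk criteria of a quadratic risk functional exist under stabilizing affine feedback, assuming controllability and a process noise with a density and a finite fourth moment. This paper gives necessary and sufficient conditions, both for stationary policies and over all admissible inputs. For affine policies, one fourth-moment condition is necessary and sufficient, with no density or controllability, and the two asymptotic variances coincide. For nonlinear stationary policies, we prove a dichotomy that holds for every Harris ergodic chain and every integrable risk functional. Over all admissible inputs the threshold is much lower. Let $\xi$ be the risk-weighted energy of one noise sample, and let the risk functional depend on the input. Then some input of finite average cost has a limiting ergodic risk if and only if $\omega=\limsup_{x\to\infty}(\log x)\,\mathbb E(\xi-x)^+$ is finite. The least excess over the optimal LQR cost lies between two explicit multiples of $\omega$. In particular, a finite $|W|^2\log(1+|W|)$ moment allows a Gaussian limit at no extra cost.

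**Key words.** Ergodic-risk Criterion; Heavy-tailed Noise; Linear Quadratic Regulator (LQR); Harris Chains; History-dependent Policies

**AMS subject classifications.** 93E20, 60F05, 60G42

## 1. Introduction

A controller with good average performance may still be exposed to rare, large disturbances. Risk criteria are meant to measure this exposure, so it matters how heavy the noise tails can be before a criterion stops being defined.

Exponential criteria [19] need light tails. Predictive-variance constraints [18, 20] need four moments. Talebi and Li [16, 17] introduced the *ergodic-risk criteria*, which describe the sum $S_t$ of the one-step prediction errors of a risk functional. These are the limit $C_\infty$ in law of $S_t/\sqrt t$, the asymptotic variance $\gamma_C^2$, and the asymptotic conditional variance $\gamma_N^2$. Their main result [16, Theorem 3.3] shows that all three exist for quadratic functionals and stabilizing affine policies. It assumes a controllable noise channel, a noise density, and a finite fourth moment.

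That result gives sufficient conditions for affine policies, whereas the Constrained Optimal Control Problem (COCP) of [16] is posed over all admissible inputs. With regularly varying noise of infinite fourth moment, quadratic sums of linear processes typically have stable limits on scales larger than $\sqrt t$ [5]. One might therefore expect that no controller can do without the fourth moment.

In this paper, we show that this expectation is correct for stationary policies and false in general, and we find the exact threshold. The contributions are as follows.

i) *Exact conditions for stationary policies* (Theorem 3.3, Section 3.2). We turn the theorem of [16] into an equivalence, remove its density and controllability assumptions, and show that $\gamma_C^2=\gamma_N^2$. For noise with a positive density, we treat every measurable stationary policy of finite cost.

ii) *The exact threshold over all inputs* (Theorem 3.4, Section 3.3). This is the main result. If the risk functional depends on the input, the fourth moment needed for $C_\infty$ can be replaced by a weak $L^2\log L$ condition, and by nothing weaker. We also bound the price in average cost from both sides and determine when it is zero.

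iii) *Consequences for the COCP* (Section 4). A constraint on $C_\infty$ can typically be met for free by history-dependent inputs, even when no constraint on $\gamma_N^2$ can be met at all.

Finally, we indicate what is borrowed. The sufficiency statements in i) rest on the martingale central limit theorem of Billingsley and Ibragimov [2, 10]. Converse results appear in [6] under moment bounds on the sums, and in [1, 4] in terms of regeneration cycles. The closest work is by Brown, Rosenthal and Zhou [3, Theorem 2.1], who show that tightness of a normalized integrable additive functional of a stationary ergodic chain is equivalent to a Gaussian limit. For prediction errors, our Theorem 3.9 adds an explicit one-step criterion and shows that failure occurs along every subsequence and under every centering.

We know of no earlier result of type ii). Its construction adapts the doubling and "suicide" strategies of mathematical finance [8, 9]. Its lower bound is in the spirit of the reverse $L\log L$ inequalities for nonnegative martingales [7].

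## 2. Problem Setup

We study the system
$$X_{t+1}=AX_t+BU_t+HW_{t+1},\qquad X_t\in\mathbb R^n,\quad U_t\in\mathbb R^m. \tag{2.1}$$

**Notation:** Put $w_t=HW_t$, let $w$ be a generic copy, and let $\Sigma=\mathbb E\,ww^\top$. Write $Z_t=AX_{t-1}+BU_{t-1}$, so that $X_t=Z_t+w_t$. Let $\mathcal F_t=\sigma(X_0,w_1,\dots,w_t)$. An input $U$ is *admissible* if $U_t\in L^2(\mathcal F_t)$ for all $t$. Then $\mathcal F_t$ is generated by the state-input history, as in [16], and no external randomization is available.

The *innovation* of an integrable $\mathcal F_t$-measurable variable $Y_t$ is $Y_t-\mathbb E[Y_t|\mathcal F_{t-1}]$. We write $|x|_M^2=x^\top Mx$ and, for a nonnegative process $Y$,
$$\operatorname{av}(Y)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,Y_t .$$
The letter $c$ denotes constants that do not depend on time.

### 2.1. Ergodic-risk Criteria

Fix the risk functional $g(x,u)=|x|^2_{Q^c}+|u|^2_{R^c}$ with $Q^c,R^c\succeq0$. Let $C_t$ be the innovation of $g(X_t,U_t)$, and set
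$$S_t=\sum_{s=1}^tC_s,\qquad N_t=\sum_{s=1}^t\mathbb E[C_s^2|\mathcal F_{s-1}].$$
The criteria of [16] are the limits
$$S_t/\sqrt t\xrightarrow{d}C_\infty,\qquad \mathbb E S_t^2/t\to\gamma_C^2,\qquad N_t/t\xrightarrow{a.s.}\gamma_N^2 .$$
A criterion *exists* if the corresponding limit exists and is finite.

### 2.2. Average Cost and Policies

The cost of an admissible input is $J(U)=\operatorname{av}(|X|_Q^2+|U|_R^2)$. A *stationary policy* is a Borel map $\pi$ applied as $U_t=\pi(X_t)$. We denote by $(X^\pi,U^\pi)$ its trajectory, driven by the given $X_0$ and noise.

An affine policy $\pi=(K,\ell):x\mapsto Kx+\ell$ is *stabilizing* if $A_K=A+BK$ is Schur stable. In that case put
$$Q^c_K=Q^c+K^\top R^cK,\qquad \bar x_K=(I-A_K)^{-1}B\ell,\qquad \Sigma_K=\sum_{s\ge0}A_K^s\Sigma(A_K^\top)^s .$$
An admissible input $U$ is a *negligible perturbation* of $(K,\ell)$ if $\operatorname{av}(|U-KX-\ell|^2)=0$.

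## 3. Sharp Conditions for Existence of the Ergodic-risk Criteria

The following assumptions on (2.1) are in force throughout.

**Assumption 3.1.** $Q\succ0$, $R\succ0$, and some $K$ makes $A_K$ Schur stable.

**Assumption 3.2.** The $W_t$ are i.i.d., centered and square integrable. They are independent of $X_0\in L^2$.

Let $P_*$ be the stabilizing solution of the Riccati equation for $(A,B,Q,R)$. Put $G=R+B^\top P_*B$. The LQR gain is $K_*=-G^{-1}B^\top P_*A$, and the optimal cost is $J_*=\operatorname{tr}[P_*\Sigma]$. The thresholds are expressed through
$$\xi=w^\top Q^cw,\qquad \omega=\limsup_{x\to\infty}\,(\log x)\,\mathbb E(\xi-x)^+\in[0,\infty]. \tag{3.1}$$
We also write $\xi_t=w_t^\top Q^cw_t$.

**Theorem 3.3** (stationary policies).

(i) *Let $(K,\ell)$ be stabilizing. Then $S_t/t\to0$ a.s. If $\mathbb E(w^\top Q_K^cw)^2=\infty$, none of the three criteria exists. Otherwise all three exist, $C_\infty\sim\mathcal N(0,\gamma^2)$, and $\gamma_C^2=\gamma_N^2=\gamma^2$, where*
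$$\gamma^2=4\operatorname{tr}[Q_K^c\Sigma Q_K^c(\Sigma_K-\Sigma)]+\operatorname{Var}\big(w^\top Q_K^cw+2(Q_K^c\bar x_K+K^\top R^c\ell)^\top w\big). \tag{3.2}$$
*If $\gamma=0$, then $S_t$ is a.s. bounded.*

(ii) *Suppose that $w$ has an a.e. positive density, and let $\pi$ be any stationary policy of finite cost. The closed loop has a unique invariant law $\sigma$. The criterion $C_\infty$ exists if and only if $\gamma^2:=\mathbb E_\sigma C_1^2<\infty$, and then $C_\infty\sim\mathcal N(0,\gamma^2)$. This condition implies $\mathbb E\xi^2<\infty$. If $\pi$ is Lipschitz or $R^c=0$, it is equivalent to $\mathbb E\,g(w,\pi(w))^2<\infty$.*

**Theorem 3.4** (all admissible inputs).

(i) *If $\mathbb E\xi^2<\infty$, all three criteria exist for some input of finite cost. If $\mathbb E\xi^2=\infty$, neither $\gamma_C^2$ nor $\gamma_N^2$ exists for any admissible input. If $\mathbb E\xi^2=\infty$ and $R^c=0$, then $C_\infty$ exists for no input of finite cost.*

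*For the remaining parts, suppose that $R^c\ne0$ and that the law of $w$ is not purely atomic.*

(ii) *$C_\infty$ exists for some input of finite cost if and only if $\omega<\infty$. More precisely,*
$$\frac{\omega}{\lambda_{\max}(R^{-1}R^c)}\ \le\ \inf\{J(U):C_\infty\text{ exists}\}-J_*\ \le\ \frac{\omega}{\lambda_{\max}(G^{-1}R^c)} . \tag{3.3}$$
*The right inequality is an equality if $K_*=0$, for example if $A=0$.*

(iii) *Let $(K,\ell)$ be any stabilizing policy. Then $C_\infty$ exists for some negligible perturbation of it if and only if $\omega=0$. In particular, $C_\infty$ exists for some input of cost $J_*$ if and only if $\omega=0$.*

*In the upper bound of (ii) and in (iii), the law of $C_\infty$ can be prescribed to be $\mathcal N(0,\gamma^2)$ for any $\gamma\ge0$.*

*Remark 3.5.* We have $\omega=0$ whenever $\mathbb E|W_1|^2\log(1+|W_1|)<\infty$. This covers Student noise with more than two degrees of freedom, whereas [16] needs more than four. If $\mathbb P(\xi>x)\sim a/(x\log^\beta x)$ with $\beta>1$, then $\omega$ equals $0$, $a$ or $\infty$ according as $\beta>2$, $\beta=2$ or $\beta<2$.

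*Remark 3.6.* Theorem 3.3(i) does not involve $Q$ or $R$, and it contains the existence claims of [16, Theorem 3.3]. Formula (3.2) agrees with the expression for $\gamma_N^2$ given there when $K^\top R^c\ell=0$, and supplies a missing term otherwise. It also corrects the expression for $\gamma_C^2$ there, which treats orthogonal eigendirections as independent. For example, take $A_K=0$, $\ell=0$, $H=I_2$, $Q_K^c=\operatorname{diag}(1,2)$, and Gaussian noise with unit variances and correlation $r$. The $C_t$ are then i.i.d. with variance $10+8r^2$, while that expression gives $10$.

Section 3.1 collects preliminary facts. Sections 3.2 and 3.3 state the three results on which the theorems rest, and Section 3.4 contains the proofs.

### 3.1. Setting up the Analysis

Besides textbook facts, we use three published results.

- **(F1)** [2, 10] The partial sums of a stationary ergodic martingale difference sequence of variance $\gamma^2<\infty$, divided by $\sqrt t$, converge in law to $\mathcal N(0,\gamma^2)$.
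- **(F2)** [14, Theorem 2.1] Let $\hat P$ be an irreducible sub-Markov kernel on a countably generated space. There are $k\ge1$, $\epsilon>0$, a probability $\nu$, and a set $F$ accessible from every state, such that $\hat P^k(x,\cdot)\ge\epsilon\nu$ for $x\in F$.
- **(F3)** (Doob; see [11, Theorem 1]) If a Markov kernel $P$ on $\mathbb R^n$ has an invariant probability and the measures $P(x,\cdot)$ are mutually equivalent, then $P^t(x,\cdot)$ converges to that probability in total variation for every $x$.

If $M$ is Schur stable and $y_{t+1}=My_t+d_t$, the Cauchy–Schwarz inequality gives, for some $\lambda\in(0,1)$,
$$|y_t|^2\le c\lambda^t|y_0|^2+c\sum_{s<t}\lambda^{t-s}|d_s|^2. \tag{3.4}$$
The next two lemmas are routine and are proved in Appendix A.

**Lemma 3.7.** (a) *Let $U^*$ be the input generated by $(K_*,0)$. Every admissible $U$ satisfies*
$$J(U)-J_*=\operatorname{av}(|U-K_*X|_G^2)\ge\operatorname{av}(|U-U^*|_R^2).$$
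(b) *If $\pi$ is a stabilizing affine policy, then $\{|U^\pi_t|^2\}$ is uniformly integrable. Every negligible perturbation $U$ of $\pi$ satisfies $\operatorname{av}(|U-U^\pi|^2)=0$ and $J(U)=J(U^\pi)<\infty$.*

**Lemma 3.8.** *Suppose that $Z_{t+1}=MZ_t+M'w_t+d$ with $M$ Schur stable, and that $C_t=2(\Gamma Z_t+b)^\top w_t+\zeta(w_t)$ with $\zeta(w)$ integrable and centered. Here $M,M',\Gamma,b,d$ are constant. Then $S_t/t\to0$ a.s. If $\zeta(w)\in L^2$, all three criteria exist, $C_\infty\sim\mathcal N(0,\gamma^2)$, and*
$$\gamma_C^2=\gamma_N^2=\gamma^2=\mathbb E\big(2(\Gamma\bar Z+b)^\top w+\zeta(w)\big)^2,$$
*where $\bar Z$ has the stationary law of the recursion and is independent of $w$. If $\gamma=0$, then $S_t$ is a.s. bounded.*

### 3.2. A Dichotomy for Harris Ergodic Chains

Let $P$ be a Markov kernel on a standard Borel space with invariant probability $\sigma$. It is *Harris ergodic* if $P^t(x,\cdot)\to\sigma$ in total variation for every $x$; see [12]. No rate of convergence is required, in contrast to the $V$-uniform ergodicity used in [16]. For $f\in L^1(\sigma)$ put
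$$C_t=f(X_t)-Pf(X_{t-1}),\qquad v(x)=\mathbb E_xC_1^2,\qquad\gamma^2=\sigma(v)\in[0,\infty].$$
Here $Pf$ is set to $0$ on the $\sigma$-null set where $P|f|=\infty$.

**Theorem 3.9.** *Let $P$ be Harris ergodic and $f\in L^1(\sigma)$. For every initial law:*

(a) *if $\gamma^2<\infty$, then $S_t/\sqrt t\xrightarrow{d}\mathcal N(0,\gamma^2)$;*

(b) *if $\gamma^2=\infty$, then $\sup_{a\in\mathbb R}\mathbb P(|S_t-a|\le r\sqrt t)\to0$ for every $r>0$.*

Integrability of $f$ cannot be dropped. Let a chain move from $x\ne0$ to $2x$ or $0$ with equal probabilities, and from $0$ to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. For $f(x)=x$ we have $Pf=f$ and $\gamma^2=\infty$, yet $S_t=X_t-X_0$ is tight.

### 3.3. Hedging the Cumulative Risk

When $R^c\neq0$, a controller can spend input energy on an event of its choice. The innovation of that energy is a fair bet, and such bets can offset the fluctuations of $S_t$. The next two theorems bound the required energy from above and from below by the same constant $\omega$.

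**Theorem 3.10.** *Suppose that $\omega<\infty$ and that the law of $w$ is not purely atomic. Let $(K,\ell)$ be stabilizing, let $e^\top R^ce=1$, and let $\gamma\ge0$. There is an admissible input*
$$U_t=KX_t+\ell+\eta_te+r_t,\qquad \operatorname{av}(\eta^2)\le\omega,\quad \mathbb E|r_t|^2\to0,$$
*under which $S_t/\sqrt t\xrightarrow{d}\mathcal N(0,\gamma^2)$.*

**Theorem 3.11.** *Let $U$ have finite cost, and suppose that $\{S_t/t^\theta\}$ is tight for some $\theta\in[\frac12,1)$. Then, for every stabilizing affine policy $\pi$,*
$$\operatorname{av}(|U-U^\pi|_{R^c}^2)\ge\frac{1-\theta}{\theta}\,\omega .$$

Thus if $\omega=\infty$, no input of finite cost achieves even $S_t=O_P(t^\theta)$ with $\theta<1$.

### 3.4. Proofs of Theorems 3.9–3.11, and the resulting Theorems 3.3 and 3.4

**Proof of Theorem 3.9.** It suffices to prove each claim for one initial law. Indeed, for fixed $j$ we have $S_j/\sqrt t\to0$. Under two initial laws $\mu,\mu'$, the laws of $S_t-S_j$ differ in total variation by at most $\|\mu P^j-\mu'P^j\|$, which tends to $0$ as $j\to\infty$. So (a) follows from (F1) with initial law $\sigma$. From now on let $\gamma^2=\infty$.

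*Step 1: regeneration of two independent copies.* Define
$$\hat P(x,dy)=\exp(-|f(y)-Pf(x)|)\,P(x,dy).$$
Its iterates have the same null sets as those of $P$, so it is irreducible. Take $k,\epsilon,\nu,F$ from (F2). Since $F$ is accessible, $\sigma(F)>0$. Also $\sigma=\sigma P^k\ge\epsilon\sigma(F)\nu$, so $\nu\le c\sigma$. For $x\in F$, let $\varphi(x,\cdot)\in[0,1]$ be a jointly measurable density of $\epsilon\nu$ with respect to $\hat P^k(x,\cdot)$.

Run independent copies $X,X'$, both with initial law $\nu$. The pair chain converges to $\sigma\otimes\sigma$ in total variation, so its stationary version is ergodic. Since $\nu\otimes\nu\ll\sigma\otimes\sigma$, Birkhoff's theorem applies to the pair. In particular, it visits $F\times F$ infinitely often.

We use Nummelin splitting [15] in the retrospective form of [13]. Whenever the pair is in $F\times F$ at a time $s$ and all earlier trials have ended, start a trial. It ends at time $s+k$, when an independent uniform variable declares it successful with probability
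$$\varphi(X_s,X_{s+k})\,\varphi(X'_s,X'_{s+k})\exp\Big(-\sum_{u=s+1}^{s+k}(|C_u|+|C_u'|)\Big). \tag{3.5}$$
Given the past at time $s$, the trial succeeds with probability $\epsilon^2$. Given success as well, its endpoint has law $\nu\otimes\nu$.

Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the end times of successful trials. The process started at $\tau_i$ is a copy of the original process. It is independent of $\tau_i$ together with the history up to $\tau_i-k$. Consequently, functionals of the even-numbered cycles are i.i.d., and so are those of the odd-numbered cycles.

For bounded $h\ge0$, compare the strong law for cycles with Birkhoff's theorem. The choice $h=1_{F\times F}$ has mean cycle sum at most $k\epsilon^{-2}$, and shows that $\mathbb E\tau_1<\infty$. The comparison then gives
$$\mathbb E\sum_{s<\tau_1}h(X_s,X'_s)=\mathbb E\tau_1\cdot(\sigma\otimes\sigma)(h). \tag{3.6}$$
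By monotone convergence, (3.6) holds for all measurable $h\ge0$.

*Step 2: the cycle sums have infinite variance.* Put $M_t=S_t-S'_t$ and
$$Y_i=M_{\tau_i-k}-M_{\tau_{i-1}},\qquad \beta_i=M_{\tau_i}-M_{\tau_i-k}.$$
The pairs $(Y_i,\tau_i-\tau_{i-1})$ are i.i.d. Exchanging the two copies shows that $(Y_1,\tau_1)\overset d=(-Y_1,\tau_1)$ and that $\beta_1$ is symmetric. By (3.5), each trial contributes at most $1$, conditionally on being started, to $\mathbb E\exp|\beta_1|$. Hence $\mathbb E\exp|\beta_1|\le\epsilon^{-2}$.

In the filtration that includes the outcomes of completed trials, $M$ is a martingale and $\tau_1$ is a stopping time. By (3.6) and $f\in L^1(\sigma)$, we have $\mathbb E\sum_{s\le\tau_1}|C_s-C'_s|<\infty$. So $M_{t\wedge\tau_1}$ is uniformly integrable, with terminal value $Y_1+\beta_1$.

If $Y_1$ were in $L^2$, this martingale would be bounded in $L^2$. Orthogonality of its increments and (3.6) would then give
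$$\infty>\mathbb E M_{\tau_1}^2=\mathbb E\sum_{s<\tau_1}\big(v(X_s)+v(X'_s)\big)=2\gamma^2\,\mathbb E\tau_1,$$
a contradiction. Therefore $\mathbb EY_1^2=\infty$.

*Step 3: anticoncentration.* Let $n_t=\max\{i:\tau_i\le t\}$. Kolmogorov's inequality, applied to even and odd indices separately, gives $\sum_{i\le n_t}\beta_i=O_P(\sqrt t)$. Decomposing according to the last regeneration time gives
$$\mathbb P(|M_t-M_{\tau_{n_t}}|>y)\le\mathbb E\sum_{j<\tau_1}1\{|M_j|>y\}.$$
The right side does not depend on $t$ and tends to $0$ as $y\to\infty$. Thus $M_t=\sum_{i\le n_t}Y_i+O_P(\sqrt t)$.

Fix a large $y$. Condition on all $|Y_i|$, all $\tau_i$, and the signs of those $Y_i$ with $|Y_i|>y$. Then $\sum_{i\le n_t}Y_i$ is a constant plus a sum of independent signs with coefficients at most $y$. Its conditional variance $\varsigma_t^2$ satisfies
$$\varsigma_t^2/t\to\mathbb E[Y_1^2;|Y_1|\le y]/\mathbb E\tau_1\quad\text{a.s.}$$
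By the Berry–Esseen inequality, an interval of length $2r\sqrt t$ has conditional probability at most $(r\sqrt t+2y)/\varsigma_t$. Let $t\to\infty$ and then $y\to\infty$. We find that $|M_t|/\sqrt t\to\infty$ in probability. Claim (b) follows from
$$\mathbb P(|S_t-a|\le r\sqrt t)^2\le\mathbb P(|M_t|\le2r\sqrt t).\qquad\square$$

**Proof of Theorem 3.10.** We divide time into blocks and cancel the fluctuation of each block during the next one.

*Step 1: the input.* Partition $\{1,2,\dots\}$ into consecutive blocks $I_1,I_2,\dots$ with $|I_j|=j$. For large $j$ put
$$q_j=\frac{\log j+2\log\log j}{j},\qquad x_j=\frac{j}{\log^4j}.$$
The law of $w$ has a nonatomic part. So for every small $p>0$ there is a Borel set $\mathcal E(p)$ with $\mathbb P(w\in\mathcal E(p))=p$. Fix $j_0$ such that, for $j\ge j_0$, we have $j^{-2}\le q_j<1$ and these sets exist for $p\le q_j$. Also choose a bounded Borel function $\phi$ with $\mathbb E\phi(w)=0$ and $\mathbb E\phi(w)^2=\gamma^2$.

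Let $U_0=KX_0+\ell$. For $t\in I_j$, set $\hat w_t=w_t1\{|w_t|\le\log j\}$ and
$$U_t=\bar u_t+K\hat w_t+\eta_te,\qquad \bar u_t=KZ_t+\ell,\qquad \eta_t=\sqrt{b_t}\,1_{E_t},$$
where $E_t=\{w_t\in\mathcal E(p_t)\}$. The stake $b_t\ge0$ and the probability $p_t$ are $\mathcal F_{t-1}$-measurable and are specified next. Note that $r_t=K(\hat w_t-w_t)$ satisfies $\mathbb E|r_t|^2\to0$.

Take $\eta_t=0$ in the blocks $j<j_0$. The innovation of $\eta_t^2$ is $b_t(1_{E_t}-p_t)$. Define martingale differences $\hat C_t$ and block sums $D_j$ by
$$C_t=\phi(w_t)+\hat C_t+b_t(1_{E_t}-p_t),\qquad D_j=\sum_{t\in I_j}\hat C_t .$$
In block $j\ge j_0$ we keep a balance $L$. It starts at $D_{j-1}$ and changes by $b_t(1_{E_t}-p_t)$ at time $t$. The rules are:

1. If the current balance $L$ is negative, take $p_t=q_j$ and $b_t=|L|/(1-q_j)$. The balance becomes $0$ on $E_t$, and $L/(1-q_j)$ otherwise.
2. If $t$ is the first time in $I_j$ and $D_{j-1}>0$, take $p_t=j^{-2}$ and $b_t=j^2D_{j-1}$. The balance becomes $j^2D_{j-1}$ on $E_t$, and $0$ otherwise.
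3. In all other cases, take $b_t=0$ and $p_t=q_j$.

Every stake is at most a deterministic multiple of $|D_{j-1}|$. By induction, $D_j\in L^1$ and $U_t\in L^2(\mathcal F_t)$, so the input is admissible.

*Step 2: effect of the bets.* Let $L_t$ be the balance after time $t\in I_j$, and $L^{(j)}$ its value at the end of the block. Within a block, the balance is a martingale that never changes sign. Hence $\mathbb EL_t^\pm=\mathbb ED_{j-1}^\pm=\frac12\mathbb E|D_{j-1}|$. The energy spent in block $j$ is therefore
$$h_j:=\sum_{t\in I_j}\mathbb E\eta_t^2=\Big(1+\frac{jq_j}{1-q_j}\Big)\frac{\mathbb E|D_{j-1}|}2=(1+o(1))\frac{\log j}{2}\,\mathbb E|D_{j-1}|. \tag{3.7}$$
Moreover,
$$\mathbb P(L^{(j)}\ne0)\le(1-q_j)^j+j^{-2}\le\frac1{j\log^2j}+\frac1{j^{2}} .$$
By the Borel–Cantelli lemma, a.s. only finitely many $L^{(j)}$ are nonzero. Finally, for $t\in I_j$, telescoping gives
$$S_t-\sum_{s\le t}\phi(w_s)=\sum_{i\le j_0-2}D_i+\sum_{i=j_0}^{j-1}L^{(i)}+L_t+\sum_{s\in I_j,\,s\le t}\hat C_s . \tag{3.8}$$

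*Step 3: size of the block sums.* Expand $g(X_t,U_t)-\eta_t^2-\phi(w_t)$ and discard the $\mathcal F_{t-1}$-measurable terms. For $t\in I_j$, this shows that $\hat C_t$ is the innovation of $\alpha_t+\alpha_t'+\alpha_t''$, where
$$\begin{aligned}
\alpha_t&=(\xi_t-x_j)^+,\\
\alpha'_t&=\xi_t\wedge x_j+2Z_t^\top Q^cw_t+2\bar u_t^\top R^cK\hat w_t+|K\hat w_t|^2_{R^c}-\phi(w_t),\\
\alpha''_t&=2\eta_t\,e^\top R^c(\bar u_t+K\hat w_t).
\end{aligned}$$
Since $w_t$ is independent of $Z_t$ and $\mathbb E(\xi\wedge x_j)^2\le x_j\mathbb E\xi$, we have $\mathbb E(\alpha_t')^2\le c(x_j+\mathbb E|Z_t|^2)$ for large $j$. Since $p_t\le q_j$ and $\mathbb E[p_tb_t]=\mathbb E\eta_t^2$,
$$\mathbb E|\alpha''_t|\le c\,\mathbb E\big[p_t\sqrt{b_t}\,(|Z_t|+\log j)\big]\le c\sqrt{q_j}\,\big(\mathbb E\eta_t^2+\mathbb E|Z_t|^2+\log^2j\big).$$
Put $z_j=\sum_{t\in I_j}\mathbb E|Z_t|^2$. We sum the innovations of $\alpha$ and $\alpha''$ in $L^1$, and those of $\alpha'$ by orthogonality in $L^2$:
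$$\mathbb E|D_j|\le2j\,\mathbb E(\xi-x_j)^++c\sqrt{jx_j+z_j}+c\sqrt{q_j}\,(h_j+z_j+j\log^2j).$$
Now $\log x_j\sim\log j$, $\sqrt{jx_j}=j/\log^2j$, and $\sqrt{z_j}\le(j+z_j)/\sqrt j$. Together with (3.7), this gives
$$h_{j+1}\le\omega j+o(1)\,(j+h_j+z_j). \tag{3.9}$$

*Step 4: closing the estimate.* The bets enter the state through
$$Z_{t+1}=A_KZ_t+Aw_t+B(\ell+K\hat w_t+\eta_te).$$
By (3.4), $\mathbb E|Z_t|^2\le c+c\sum_{s<t}\lambda^{t-s}\mathbb E\eta_s^2$. If $s\in I_i$, $t\in I_j$ and $s<t$, then $t-s\ge j-i$. With $h_j^*=\max_{i\le j}h_i$, it follows that
$$z_j\le cj+c\sum_{i\le j}\lambda^{j-i}h_i\le c(j+h_j^*).$$
So (3.9) yields $h_{j+1}\le(\omega+1)j+\frac12h_j^*$ for large $j$, and $h_j^*=O(j)$ by induction. Using (3.9) once more, $\limsup_j h_j/j\le\omega$. As $|I_j|=j$, we conclude that $\operatorname{av}(\eta^2)\le\omega$.

By (3.7), we also have $\mathbb E|D_j|=O(j/\log j)$. The first two sums on the right of (3.8) are a.s. bounded. The last two terms have $L^1$ norms at most $\mathbb E|D_{j-1}|$ and $\mathbb E|D_j|$. Both are $o(\sqrt t)$, because $t\sim j^2/2$. The central limit theorem for the i.i.d. variables $\phi(w_s)$ finishes the proof. $\square$

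**Proof of Theorem 3.11.**

*Step 1: a martingale inequality.* Let $V_t\ge0$ be adapted and integrable. Put $m_t=\mathbb E[V_t|\mathcal F_{t-1}]$ and $M_t=\sum_{s=1}^t(V_s-m_s)$. We claim that, for all $a,b>0$,
$$\log\Big(1+\frac b{3a}\Big)\sum_{t=1}^T\mathbb E\big[(V_t-3a)^+;\ |M_{t-1}|<a,\ m_t\le a\big]\le b+\sum_{t=1}^T\mathbb EV_t . \tag{3.10}$$

Let $\Psi(y)=y\log(1+b/y)$ for $y>0$, and $\Psi(y)=0$ otherwise. Then $0\le\Psi\le b$. Put $y_t=a-M_t$ and $\bar y=y_{t-1}+m_t$, so that $y_t=\bar y-V_t\le\bar y$. Consider the drift
$$\delta_t=\mathbb E[\Psi(y_t)|\mathcal F_{t-1}]-\Psi(y_{t-1}).$$
If $y_{t-1}\le0$, then $\delta_t\ge0$. If $y_{t-1}>0$, we use
$$\Psi(y_t)\ge y_t^+\log(1+b/\bar y),\qquad \mathbb E[y_t^+|\mathcal F_{t-1}]=y_{t-1}+\mathbb E[(V_t-\bar y)^+|\mathcal F_{t-1}],$$
together with
$$y_{t-1}\log\frac{1+b/y_{t-1}}{1+b/\bar y}\le y_{t-1}\log\frac{\bar y}{y_{t-1}}\le m_t .$$
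These give
$$\delta_t\ge\log(1+b/\bar y)\,\mathbb E[(V_t-\bar y)^+|\mathcal F_{t-1}]-m_t .$$
In particular, $\delta_t\ge-m_t$ in all cases. On the event in (3.10), we have $y_{t-1}>0$ and $\bar y<3a$. Since $\sum_{t\le T}\mathbb E\delta_t\le b$, the claim follows.

*Step 2: application to the risk.* Put $Y_t=\xi_t+|U_t|^2_{R^c}$, so that
$$g(X_t,U_t)=Y_t+2Z_t^\top Q^cw_t+|Z_t|^2_{Q^c}.$$
Fix $k>0$ and take $V_t=(Y_t-k)^+$. Finite cost and $Q,R\succ0$ give $\operatorname{av}(V)<\infty$ and $\operatorname{av}(|Z|^2)\le\operatorname{av}(|X|^2)<\infty$. The difference $S_t-M_t$ is the sum of the innovations of $Y_s\wedge k+2Z_s^\top Q^cw_s$, so its second moment is $O(t)$. Hence $\{M_t/t^\theta\}$ is tight.

For large $x$, choose
$$a=\frac{x-k}3,\qquad T=\Big\lfloor\frac{a^{1/\theta}}{\log a}\Big\rfloor,\qquad b=\frac T{\log a}.$$
As $x\to\infty$, we have $T^\theta/a\to0$, $b/T\to0$, and $\log(1+\frac b{3a})\sim\frac{1-\theta}\theta\log x$. Tightness and Markov's inequality give
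$$\frac1T\sum_{t=1}^T\mathbb P(|M_{t-1}|<a,\ m_t\le a)\to1 .$$
Furthermore $(V_t-3a)^+\ge(\xi_t-x)^+$, and $\xi_t$ is independent of $\mathcal F_{t-1}$. Dividing (3.10) by $T$ and letting $x\to\infty$, we obtain
$$\frac{1-\theta}\theta\,\omega\le\operatorname{av}\big((Y-k)^+\big)\qquad\text{for every }k>0. \tag{3.11}$$

*Step 3: removing the baseline.* For $\varepsilon>0$,
$$(Y_t-k)^+\le\big(\xi_t+(1+\varepsilon^{-1})|U_t^\pi|^2_{R^c}-k\big)^++(1+\varepsilon)|U_t-U_t^\pi|^2_{R^c}.$$
By Lemma 3.7(b), the mean of the first term on the right tends to $0$ as $k\to\infty$, uniformly in $t$. Insert this bound in (3.11), let $k\to\infty$, and then let $\varepsilon\to0$. $\square$

**Proof of Theorem 3.3.** (i) Here $Z_{t+1}=A_KZ_t+A_Kw_t+B\ell$ and
$$C_t=2(Q_K^cZ_t+K^\top R^c\ell)^\top w_t+\zeta(w_t),\qquad \zeta(w)=w^\top Q_K^cw-\operatorname{tr}[Q_K^c\Sigma].$$
The stationary variable $\bar Z$ has mean $\bar x_K$ and covariance $\Sigma_K-\Sigma$. So Lemma 3.8 gives all the positive claims, including (3.2).

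If $\zeta(w)\notin L^2$, then $\mathbb E[C_1^2|\mathcal F_0]=\infty$. Thus $N_t=\infty$, and $\mathbb ES_t^2=\infty$ because $C_1=\mathbb E[S_t|\mathcal F_1]$. Also $S_t=\sum_{s\le t}\zeta(w_s)+O_P(\sqrt t)$. Theorem 3.9(b), applied to the i.i.d. chain $(w_t)$, rules out $C_\infty$.

(ii) Let $p$ be the density of $w$, and $P$ the closed-loop kernel. Let $\mu_T$ and $\kappa_T$ be the averages over $1\le t\le T$ of the laws of $X_t$ and $Z_t$. Then $\mu_T=\kappa_T*p$. Finite cost makes $(\kappa_T)$ tight, so $\kappa_T\to\kappa$ weakly along a subsequence.

The map $z\mapsto p(\cdot-z)$ is bounded and continuous into $L^1$. By Skorokhod's representation, $\mu_T\to\sigma:=\kappa*p$ in total variation along the subsequence. Since $\|\mu_TP-\mu_T\|\le2/T$, the law $\sigma$ is invariant. Truncation and finite cost give $\int(|x|^2+|\pi(x)|^2)\,d\sigma<\infty$.

Every $P(x,\cdot)$ is equivalent to Lebesgue measure, so $P$ is Harris ergodic by (F3). Theorem 3.9, with $f(x)=g(x,\pi(x))$, now gives the criterion for $C_\infty$. If $\mathbb E\xi^2=\infty$, then $f(z+w)\ge|z+w|^2_{Q^c}$ is not in $L^2$ for any $z$. Hence $v\equiv\infty$ and $\gamma^2=\infty$.

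If $\pi$ is Lipschitz or $R^c=0$, then $|f(x)-f(y)|\le c|x-y|(1+|x|+|y|)$. This implies
$$|f(z+y)-f(z)-f(y)|\le c(1+|z|)(1+|y|).$$
To see it, assume by symmetry that $|y|\le|z|$, and bound $|f(z+y)-f(z)|$ and $|f(y)|$ separately. Under $\sigma$, the variables $Z_1$ and $w_1$ are independent and square integrable. Therefore $C_1-f(w_1)\in L^2$, which proves the last claim. $\square$

**Proof of Theorem 3.4.** (i) If $\mathbb E\xi^2<\infty$, use $U_0=0$ and $U_t=K_*Z_t$. Then $Z_{t+1}=A_{K_*}Z_t+Aw_t$, so the cost is finite by (3.4). Moreover $C_t=2Z_t^\top Q^cw_t+\xi_t-\mathbb E\xi$, and Lemma 3.8 applies.

Let $\mathbb E\xi^2=\infty$. For every admissible input, $g(X_1,U_1)\ge|Z_1+w_1|^2_{Q^c}$ gives $\mathbb E[C_1^2|\mathcal F_0]=\infty$. As above, $N_t=\infty$ and $\mathbb ES_t^2=\infty$. If $R^c=0$ and the cost is finite, then $S_t=\sum_{s\le t}(\xi_s-\mathbb E\xi)+O_P(\sqrt t)$. Theorem 3.9(b) again rules out $C_\infty$.

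(ii) Suppose that $C_\infty$ exists and $J(U)<\infty$. Theorem 3.11 with $\theta=\frac12$ and Lemma 3.7(a) give
$$\omega\le\operatorname{av}(|U-U^*|^2_{R^c})\le\lambda_{\max}(R^{-1}R^c)\,(J(U)-J_*).$$
If $K_*=0$, then $U-U^*=U-K_*X$, so $R^{-1}$ may be replaced by $G^{-1}$.

Conversely, let $\omega<\infty$. Choose $e$ with $e^\top R^ce=1$ and $e^\top Ge=1/\lambda_{\max}(G^{-1}R^c)$. Apply Theorem 3.10 to $(K_*,0)$. Lemma 3.7(a) and Minkowski's inequality give
$$J(U)-J_*=\operatorname{av}(|\eta e+r|_G^2)\le\omega\,e^\top Ge .$$

(iii) If $\omega=0$, the input of Theorem 3.10 is a negligible perturbation. The converse follows from Theorem 3.11 and Lemma 3.7(b). By Lemma 3.7(a), the inputs of cost $J_*$ are exactly the negligible perturbations of $(K_*,0)$. The last sentence of the theorem holds because $\gamma$ is arbitrary in Theorem 3.10. $\square$

## 4. Implications for the Ergodic-risk COCP

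Talebi and Li first consider a constraint $\varrho(C_\infty)\le\varrho_0$ for a risk measure $\varrho$, and then replace it by a bound on $\gamma_N^2$ for tractability. They leave a direct constraint on $\gamma_C^2$ to future work. By Theorem 3.3(i), the two variance constraints are identical on affine policies, so their algorithm already handles both. Over all admissible inputs, a constraint on $C_\infty$ behaves differently.

**Corollary 4.1.** *Suppose that $R^c\ne0$, the law of $w$ is not purely atomic, and $\omega=0$. Let $\varrho$ be a law-invariant risk measure with $\varrho(0)=0$, and let $\varrho_0\ge0$. Then*
$$\min\{J(U):C_\infty\text{ exists and }\varrho(C_\infty)\le\varrho_0\}=J_* .$$
*If also $\mathbb E\xi^2=\infty$, every constraint $\gamma_N^2\le\bar\beta<\infty$ is infeasible.*

*Proof.* Apply Theorem 3.4(iii) with $\gamma=0$, and then Theorem 3.4(i). $\square$

The inputs of Theorem 3.10 do not make the system safer. They move risk into rare events that convergence in law does not detect. Corollary 4.1 is therefore a reason, beyond tractability, to constrain $\gamma_N^2$ when history-dependent inputs are allowed.

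## 5. Conclusions and Future Directions

We found the exact noise conditions under which each ergodic-risk criterion can exist at finite cost. The two variances require $\mathbb E\xi^2<\infty$. So does $C_\infty$ when the risk functional ignores the input, and under the stationary policies of Theorem 3.3. For an input-dependent functional and noise that is not purely atomic, $C_\infty$ is attainable exactly when $\omega<\infty$, and at the optimal cost exactly when $\omega=0$. For $0<\omega<\infty$ and general $(A,B)$, we have not determined where the price lies between the bounds in (3.3). Extensions to output feedback and dependent noise are also open.

## Appendix A. Proofs of Lemma 3.7 and Lemma 3.8

**Proof of Lemma 3.7.** (a) The Riccati equation gives
$$|x|_Q^2+|u|_R^2+|Ax+Bu|_{P_*}^2-|x|_{P_*}^2=|u-K_*x|_G^2. \tag{A.1}$$
With $\Delta_t=U_t-K_*X_t$, summation yields
$$\sum_{t<T}\mathbb E(|X_t|_Q^2+|U_t|_R^2)+\mathbb E|X_T|^2_{P_*}=\mathbb E|X_0|^2_{P_*}+TJ_*+\sum_{t<T}\mathbb E|\Delta_t|_G^2 .$$
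Hence $J(U)\le J_*+\operatorname{av}(|\Delta|_G^2)$. If $J(U)<\infty$, then $\sum_{t\le2T}\mathbb E|X_t|^2=O(T)$. So some $T'\in(T,T+\lceil\sqrt T\rceil]$ has $\mathbb E|X_{T'}|^2=O(\sqrt T)$. The same identity at $T'$ gives the reverse inequality.

The differences $\tilde X=X-X^*$ and $\tilde U=U-U^*$ from the LQR trajectory satisfy $\tilde X_0=0$, $\tilde X_{t+1}=A\tilde X_t+B\tilde U_t$, and $\tilde U_t-K_*\tilde X_t=\Delta_t$. Summing (A.1) along them gives $\sum_{t\le T}|\tilde U_t|_R^2\le\sum_{t\le T}|\Delta_t|_G^2$.

(b) By (3.4), $|X_t^\pi|^2$ is at most a constant times a convex combination of $1,|X_0|^2,|w_1|^2,\dots,|w_t|^2$. These variables form a uniformly integrable family. Hence so do $|X^\pi_t|^2$ and $|U^\pi_t|^2$, and the cost of $\pi$ is finite.

For a negligible perturbation, $\tilde X=X-X^\pi$ satisfies $\tilde X_{t+1}=A_K\tilde X_t+B(U_t-KX_t-\ell)$. By (3.4), $\operatorname{av}(|\tilde X|^2)=0$, and thus $\operatorname{av}(|U-U^\pi|^2)=0$. Minkowski's inequality gives $J(U)=J(U^\pi)$. $\square$

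**Proof of Lemma 3.8.** Extend $(w_t)$ to an i.i.d. sequence indexed by $\mathbb Z$, and put $\bar Z_t=\sum_{s\ge0}M^s(M'w_{t-1-s}+d)$. Define $\bar C_t$ and $\bar S_t$ with $\bar Z_t$ in place of $Z_t$. Then $(\bar C_t)$ is a stationary ergodic sequence of integrable martingale differences.

We have $Z_t-\bar Z_t=M^{t-1}(Z_1-\bar Z_1)$, and this is independent of $w_t$. Hence $\sum_t\|C_t-\bar C_t\|_{L^2}<\infty$, so $\sup_t|S_t-\bar S_t|\in L^2$. Birkhoff's theorem now gives $S_t/t\to0$ a.s.

Suppose that $\zeta(w)\in L^2$. Then $\mathbb E\bar S_t^2=t\gamma^2$, which gives $\gamma_C^2=\gamma^2$, and (F1) gives the law of $C_\infty$. If $\gamma=0$, then $\bar S_t=0$, so $S_t$ is a.s. bounded. Finally, $\mathbb E[C_t^2|\mathcal F_{t-1}]=\psi(Z_t)$ for a polynomial $\psi$ of degree at most two. The Cauchy–Schwarz inequality gives $\sum_t\mathbb E|\psi(Z_t)-\psi(\bar Z_t)|<\infty$. By Birkhoff's theorem, $N_t/t\to\mathbb E\psi(\bar Z_1)=\gamma^2$ a.s. $\square$
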